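# Constant-Time SVD at the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sampling can approximate the singular values and vectors of a matrix $A$ from a number of entries that does not depend on the size of $A$. The standard algorithms decompose a random square submatrix, and their error decays like $N^{-1/4}$ in the number $N$ of entries read. We show that the attainable rate is $N^{-1/2}$ up to logarithmic factors, the rate at which one estimates a single mean.

Given length-squared sampling of rows and columns, our algorithm reads $\tilde O(1/\epsilon^2)$ entries, chosen non-adaptively. It estimates every squared singular value to within $\epsilon\|A\|_F^2$. For all $k$ at once, it describes a matrix $D_k$ of rank at most $k$ with
$$\|A-D_k\|_2^2\le \sigma_{k+1}^2(A)+\epsilon\|A\|_F^2 .$$
It also recovers the leading singular subspaces to the accuracy that perturbation theory guarantees from $1/\epsilon^2$ complete columns. For a positive semidefinite matrix, the same number of entries gives all eigenvalues to within $\epsilon\operatorname{Tr}A$, where the best previous bound was $\tilde O(1/\epsilon^3)$. Both eigenvalue bounds are optimal up to logarithmic factors. The results extend to integral operators and assume no smoothness or spectral decay.

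## 1 Introduction

We ask how many entries of a large matrix must be read to approximate its Singular Value Decomposition (SVD). Drineas, Kannan, and Mahoney [5], building on Frieze, Kannan, and Vempala [7], analyzed two algorithms for this task.

Their LinearTimeSVD algorithm samples $O(1/\epsilon^2)$ columns with probabilities proportional to their squared lengths, and reads them in full. The rescaled sample $C$ satisfies $\|AA^T-CC^T\|_2\le\epsilon\|A\|_F^2$. Let $\sigma_t$ be the singular values of $A$, and let $U_k$ hold its first $k$ left singular vectors. Up to constant factors in $\epsilon$, perturbation theory then gives
$$|\hat\sigma_t^2-\sigma_t^2|\le\epsilon\|A\|_F^2\quad\text{for all }t,\tag{1}$$
$$\|A-D_k\|_2^2\le\sigma_{k+1}^2+\epsilon\|A\|_F^2,\quad \operatorname{rank}D_k\le k,\quad\text{for all }k,\tag{2}$$
$$\|\hat P_k-U_kU_k^T\|_2\le\frac{\epsilon\|A\|_F^2}{\sigma_k^2-\sigma_{k+1}^2}\quad\text{whenever the right side is at most }1.\tag{3}$$

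Their ConstantTimeSVD algorithm also samples rows, and returns an implicit description of the approximation. Its cost is independent of the dimensions, but it reads $O(1/\epsilon^4)$ entries for (1) and $O(1/\epsilon^8)$ entries for (2).

We show that the second level of sampling can be made almost free. The MultilevelSVD algorithm of Section 6 achieves (1)–(3) from $\tilde O(1/\epsilon^2)$ *entries* in place of $1/\epsilon^2$ columns. Here $\tilde O$ hides powers of $\log(2/\epsilon\delta)$, where $\delta$ is the failure probability, and hides no dependence on the dimensions. For symmetric matrices the algorithm estimates the eigenvalues with their signs. Figure 1 summarizes the bounds.

| Task | Earlier bound | MultilevelSVD |
|---|---|---|
| All singular values, (1) | $O(\epsilon^{-4})$ [5] | $\tilde O(\epsilon^{-2})$ |
| Rank-$k$ approximation, (2) | $O(\epsilon^{-8})$ [5] | $\tilde O(\epsilon^{-2})$ |
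| Symmetric $A$: eigenvalues of modulus at least $\tau\lVert A\rVert_F$, to within $\alpha\lVert A\rVert_F$, for $\tau\ge\alpha$ | $\tilde O(\alpha^{-4})$ [12, 16] | $\tilde O(\alpha^{-2}\tau^{-2})$ |
| Positive semidefinite $n\times n$ matrix with entries in $[-1,1]$: all eigenvalues to within $\epsilon n$ | $\tilde O(\epsilon^{-3})$ [16] | $\tilde O(\epsilon^{-2})$ |

*Figure 1: Number of entries read.*

The algorithm does not read a square submatrix. It reads the entry in the $a$-th sampled row and $b$-th sampled column only when $ab\le\tilde O(1/\epsilon^2)$, a pattern known as a hyperbolic cross. For each magnitude $\tau$ of eigenvalue, it takes three steps.

1. A small sample splits the matrix into an explicit low-rank part and a remainder of norm at most $\tau$.
2. A multilevel iteration applies the resolvent of the remainder to the low-rank part. Cheap, inaccurate iterates are evaluated at many points, and expensive, accurate iterates at few.
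3. An inertia identity turns this resolvent into eigenvalues and low-rank approximations. The error does not grow when eigenvalues are close together, or when much larger eigenvalues are present.

The closest earlier work concerns sublinear-time eigenvalue estimation. Bhattacharjee, Dexter, Drineas, Musco, and Ray [2] estimated all eigenvalues of a symmetric matrix from a random principal submatrix. We borrow their device of zeroing entries that are too large for their row and column. Swartworth and Woodruff [16] showed that a submatrix of order about $\alpha^{-2}$ gives error $\alpha\|A\|_F$. Menand, Waingarten, and Woodruff [12] removed the remaining dependence on the dimension.

With $N$ entries and $\|A\|_F=1$, these results give error $\tilde O(N^{-1/4})$. Our error for an eigenvalue $\lambda$ is
$$\tilde O\Big(\min\Big\{N^{-1/4},\ \frac1{|\lambda|\sqrt N}\Big\}\Big).\tag{4}$$
Section 7 shows that non-adaptive algorithms cannot improve this profile. That was known at the endpoint $|\lambda|\approx N^{-1/4}$; see [16]. For positive semidefinite matrices, [16] reaches the rate $N^{-1/3}$ using the adaptive Nyström method of [13]. We reach $N^{-1/2}$ without adaptivity.

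In other related work, quantum-inspired algorithms refine the two-level sampling of [5, 7], still with submatrices of order at least $1/\epsilon^2$ [3, 4]. Bakshi and Tang [1] apply a polynomial of a matrix to a vector at cost quadratic in $1/\epsilon$. Their cost grows as the eleventh power of the degree, so it does not give (1) at that rate.

Several of our ingredients are classical. Splitting a kernel into a finite-rank part and a small remainder goes back to E. Schmidt, and the inertia identity is the Birman–Schwinger principle. Spectral-norm approximation with prescribed row and column spaces was studied by Sou and Rantzer [15]. Monte Carlo methods for integral equations with smooth kernels were analyzed in [9, 10]. Multilevel Monte Carlo is due to Heinrich [9] and Giles [8], and our iteration has the form of a multilevel Picard iteration [6]. The main technical point here is to run it on a whole block of vectors, reusing samples, with an operator-norm error bound that is sharp at every scale.

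Section 2 describes some applications and Section 3 reviews background. Sections 4 and 5 present the two subroutines. Section 6 states and proves the main theorem. Section 7 proves lower bounds, and Section 8 concludes.

## 2 Some Applications

### 2.1 Kernel Principal Component Analysis

The spectrum of an integral operator is usually estimated from the $n\times n$ matrix of kernel values at $n$ random points [11]. For a bounded positive semidefinite kernel, this gives each eigenvalue to within $O(n^{-1/2})$ from about $n^2$ evaluations. Theorem 4 gives the same accuracy from $\tilde O(n)$ points and $\tilde O(n)$ evaluations. It also recovers each leading eigenspace to within $n^{-1/2}$ divided by its spectral gap.

### 2.2 Spectra of Large Networks

For an adjacency matrix, length-squared sampling means choosing a random endpoint of a random edge. For a dense graph on $n$ vertices, uniform sampling suffices. By (4), every eigenvalue of order $n$ can then be found to within $\alpha n$ from $\tilde O(\alpha^{-2})$ adjacency queries. Up to logarithms, this is the cost of estimating the edge density to within $\alpha$.

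### 2.3 Matrices in External Memory

In the Pass-Efficient model of [5], the matrix is read sequentially. Since our sample is non-adaptive, two passes suffice. The first draws the indices, by choosing entries with probability proportional to their squares. The second collects the required entries and the lengths of the sampled rows and columns. Thus (2) is obtained with two passes and $\tilde O(\epsilon^{-2})$ stored entries. ConstantTimeSVD uses three passes and $O(\epsilon^{-8})$ stored entries.

## 3 Review of Relevant Background

### 3.1 Review of Linear Algebra

We write $|\cdot|$ for the norm of a vector and $\|\cdot\|=\|\cdot\|_2$ for the operator norm. Transposes never involve conjugation, and $X^+$ is the pseudoinverse.

Let $K$ be a compact symmetric operator. We use the following notation.

- $\lambda_t^+$ is the $t$-th largest positive eigenvalue of $K$, or $0$ if there are fewer than $t$.
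- $\lambda_t^-$ is the same quantity for $-K$.
- $\sigma_t$ is the $t$-th largest modulus of an eigenvalue, padded with zeros.
- $P_k$ is the spectral projection for the $k$ eigenvalues of largest modulus, defined when $\sigma_k>\sigma_{k+1}$.

For symmetric $X$, let $n_+(X)$ be the largest dimension of a subspace on which $X$ is positive definite. This number is invariant under congruence and monotone in the semidefinite order $\preceq$. We also use the factorization lemma: if $XX^T\preceq YY^T$, then $X=YV$ for some $V$ with $\|V\|\le1$.

### 3.2 Review of the Sampling Model

Let $(\Omega,\mu)$ be a probability space with $L^2(\mu)$ separable. We identify a symmetric kernel $K(x,y)$ with its integral operator on $L^2(\mu)$. An algorithm may draw points from $\mu$ and read values of $K$. We consider two types of kernel, indexed by $\kappa$.

- **Type $\kappa=2$:** $\int K(x,y)^2\,d\mu(y)\le1$ for every $x$.
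- **Type $\kappa=1$:** $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ takes values in the unit ball of a separable Hilbert space.

Type 1 is a special case of type 2, and in both cases $\|K\|\le1$.

For a symmetric $n\times n$ matrix $A$, let $\mu$ be given by probabilities $p_i$, and put
$$K(i,j)=\frac{A_{ij}}{\Lambda\sqrt{p_ip_j}}.$$
Zero rows are discarded. The isometry $f\mapsto(\sqrt{p_i}f(i))_i$ carries $K$ to $A/\Lambda$. The algorithm is given $\Lambda$, and learns $p_i$ for each sampled index $i$. The standard choices are as follows, where $A_{(i)}$ is the $i$-th row.

- The choice $p_i=|A_{(i)}|^2/\|A\|_F^2$ and $\Lambda=\|A\|_F$ gives type 2.
- For positive semidefinite $A$, the choice $p_i=A_{ii}/\operatorname{Tr}A$ and $\Lambda=\operatorname{Tr}A$ gives type 1.
- If $|A_{ij}|\le1$, then uniform probabilities and $\Lambda=n$ serve in both cases.

A rectangular matrix is replaced by its dilation $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. This amounts to length-squared sampling of its rows and of its columns.

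For $m>0$, let $K^{[m]}$ be $K$ with all values of modulus greater than $\sqrt m$ replaced by zero. Then
$$\int|K-K^{[m]}|(x,y)\,d\mu(y)\le m^{-1/2},\qquad \|K-K^{[m]}\|\le m^{-1/2}.\tag{5}$$
The second bound follows from the first by Schur's test.

A *block* is a function $\Psi$ from $\Omega$ to row vectors of a fixed length. We treat it as a tall matrix with rows $\Psi(x)$, that is, as an operator into $L^2(\mu)$. Thus $\Psi^T\Psi=\int\Psi(x)^T\Psi(x)\,d\mu$ and $\|\Psi\|^2\le\int|\Psi|^2d\mu$.

### 3.3 Review of Matrix Multiplication

Fix $q\ge2$. For a procedure whose samples have size at most $m$, *with high probability* means with probability $1-O(me^{-q})$. Such a statement is empty unless $e^q\ge m$, so we always assume this inequality.

We use the intrinsic-dimension matrix Bernstein inequality [17, Theorem 7.3.1].

**Theorem 1** *Let $Z$ be a sum of independent centered random matrices, each of norm at most $u$. Let $V_1\succeq\mathbf E ZZ^T$, $V_2\succeq\mathbf EZ^TZ$ and $v=\max(\|V_1\|,\|V_2\|)$. For $t\ge\sqrt v+u/3$,*
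$$\Pr[\|Z\|\ge t]\le\frac{4(\operatorname{Tr}V_1+\operatorname{Tr}V_2)}{v}\exp\Big(\frac{-t^2/2}{v+ut/3}\Big).$$

**Lemma 1** *Let $(f_b,g_b)$, $b\le m$, be independent copies of a pair $(f,g)$ of random vectors in separable Hilbert spaces. Suppose $|f|\le\alpha$, $|g|\le\beta$, $\|\mathbf Eff^T\|\le a_f^2$ and $\|\mathbf Egg^T\|\le a_g^2$. With high probability,*
$$\Big\|\frac1m\sum_bf_bg_b^T-\mathbf Efg^T\Big\|=O\Big((\alpha a_g+\beta a_f)\sqrt{q/m}+\alpha\beta q/m\Big).\tag{6}$$
*Let $\Sigma=\mathbf Eff^T$ and $\hat\Sigma=\frac1m\sum_b f_bf_b^T$. There is an absolute constant $c_0\ge1$ such that, for each $\gamma\ge c_0\alpha^2q/m$, with high probability*
$$\pm(\hat\Sigma-\Sigma)\preceq\tfrac14(\Sigma+\gamma I).\tag{7}$$

*Proof:* Apply Theorem 1 with $u=2\alpha\beta$, $V_1=m\beta^2\mathbf Eff^T$ and $V_2=m\alpha^2\mathbf Egg^T$. Each trace is at most $m\alpha^2\beta^2$. Adjoin a zero row to the summands, and give $V_1$ the new diagonal entry
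$$v=\max\{m(\alpha a_g+\beta a_f)^2,\ \alpha^2\beta^2\}.$$
The prefactor is then at most $4(2m+1)$, and (6) follows. The infinite-dimensional case follows by passing to the limit over finite-dimensional projections. For (7), apply (6) with both vectors equal to $(\Sigma+\gamma I)^{-1/2}f$. ◇

We need two further inequalities. Independent centered vectors $\xi_b$ in a Hilbert space, with $|\xi_b|\le u$, satisfy [14]
$$\Big(\mathbf E\Big|\sum_b\xi_b\Big|^q\Big)^{1/q}=O\Big(\sqrt q\,\Big(\sum_b\mathbf E|\xi_b|^2\Big)^{1/2}+qu\Big).\tag{8}$$
If $X$ is a sum of independent variables in $[0,B/q]$ and $\mathbf EX\le B$, then $\mathbf Ee^{qX/B}\le e^{(e-1)q}$. Hence
$$\Pr[X>4B]\le e^{-2q},\qquad\mathbf E\,X\mathbf 1_{X>4B}\le4Be^{-2q}.\tag{9}$$

## 4 Coarse Splitting Algorithm

### 4.1 The Algorithm

The first subroutine removes the large part of $K$. It needs only constant-factor accuracy, so its sample is small.

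**Definition.** Let $F$ be a block and $\Theta$ a symmetric matrix. Put
$$R=K-F\Theta F^T,\qquad R^{[m]}=K^{[m]}-F\Theta F^T.$$
We call $(F,\Theta)$ a *$(\tau,d)$-split* if the following hold for all $x,y$ and all $m\ge d$.

- **(S1)** $\frac12I\preceq F^TF\preceq2I$ and $|F(x)|^2\le d$.
- **(S2)** $\|R\|\le\tau$, and both $R(x,\cdot)$ and $R^{[m]}(x,\cdot)$ have $L^2$ norm at most $\tau\sqrt d$.
- **(S3)** $|R^{[m]}(x,y)|\le\tau\sqrt{dm}$ and $\int|R-R^{[m]}|(x,y)\,d\mu(y)\le\tau\sqrt{d/m}$.

The block $F$ may have no columns. The algorithm is given in Figure 2, where $c_1$ is a sufficiently large absolute constant. Apart from truncation, its first two steps for $\kappa=2$ follow ConstantTimeSVD.

> **CoarseSplit Algorithm**
>
> **Input:** a kernel $K$ of type $\kappa$, and $\tau\in(0,1]$.
>
> **Output:** $\Theta$ and a description of $F$.
>
> Set $d=\lceil c_1q/\tau^\kappa\rceil$, $\gamma=4c_0q/d$ and $K'=K^{[d/q]}$. All points are drawn independently from $\mu$.
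>
> 1. Draw $y_1,\dots,y_d$.
>    - If $\kappa=2$, let $C_0(x)=d^{-1/2}(K'(x,y_b))_b$. Set $C(x)=C_0(x)$ if $|C_0(x)|\le2$, and $C(x)=0$ otherwise.
>    - If $\kappa=1$, let $C(x)=(K(x,y_b))_b\,(G^+)^{1/2}$, where $G=(K(y_a,y_b))_{a,b}$.
> 2. Draw $x_1,\dots,x_d$, and let $W$ have rows $C(x_a)/\sqrt d$. Let the diagonal matrix $\Gamma$ hold the eigenvalues of $W^TW$ that are at least $\gamma$, and let $Z$ hold corresponding orthonormal eigenvectors. Set $F=CZ\Gamma^{-1/2}$.
> 3. If $\kappa=1$, set $\Theta=\Gamma$. If $\kappa=2$, draw $x'_1,\dots,x'_d$ and $y'_1,\dots,y'_d$. Let $F_1$ and $F_2$ have rows $F(x'_a)/\sqrt d$ and $F(y'_b)/\sqrt d$. Let $W'=(K'(x'_a,y'_b)/d)_{a,b}$, and let $\Theta$ be the symmetric part of $F_1^+W'(F_2^+)^T$.

*Figure 2: The CoarseSplit Algorithm.*

### 4.2 Analysis of the Implementation and Running Time

The algorithm reads $O(d^2)$ entries. Counting an eigendecomposition of order $d$ as $O(d^3)$ operations, it takes $O(d^3)$ time. Afterwards, any row $F(x)$ can be computed from the $d$ entries $K(x,y_b)$.

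### 4.3 Analysis of the Sampling Step

**Theorem 2** *With high probability, CoarseSplit returns a $(\tau,d)$-split.*

*Proof:* The implied constants in this proof do not depend on $c_1$.

Since $|C(x)|\le2$, inequality (7) gives
$$\tfrac45W^TW-\tfrac\gamma5I\preceq C^TC\preceq\tfrac43W^TW+\tfrac\gamma3I.$$
It follows that
$$\tfrac35I\preceq F^TF\preceq\tfrac53I,\qquad\|C(I-ZZ^T)\|^2\le\tfrac53\gamma.\tag{10}$$
Also $|F(x)\Gamma^{1/2}|\le2$, so $|F(x)|^2\le4/\gamma\le d$. This proves (S1). Note that $F\Gamma F^T=CZZ^TC^T$.

*Type 1.* Let $\Pi$ project onto the span of the vectors $\phi(y_b)$. Then $C(x)C(y)^T=\langle\Pi\phi(x),\Pi\phi(y)\rangle$. Apply (7) to these vectors. Their empirical covariance vanishes on the kernel of $\Pi$, so
$$\|K-CC^T\|=\|(I-\Pi)(\mathbf E\phi\phi^T)(I-\Pi)\|\le\gamma/3.$$
Hence $R=(K-CC^T)+C(I-ZZ^T)C^T$ is a positive semidefinite kernel with $\|R\|\le2\gamma\le\tau$ and $R(x,x)\le1$.

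Write $R(x,y)=\langle\psi(x),\psi(y)\rangle$. Then $|R(x,y)|\le1$ and
$$\int R(x,y)^2d\mu(y)=\psi(x)^T(\mathbf E\psi\psi^T)\psi(x)\le\tau.$$
Since $\tau d\ge1$ and $R^{[m]}=R$, conditions (S2) and (S3) follow.

*Type 2.* We first show that a suitable matrix $\Theta_*$ exists. By (9), with $B=1$,
$$\mathbf E\int|C-C_0|^2d\mu\le4e^{-2q}.$$
So $\|C-C_0\|^2\le4e^{-q}\le\gamma$ with high probability. Applying (7) to the vectors $K'(\cdot,y_b)$ gives $K'^2\preceq\frac43C_0C_0^T+\frac\gamma3I$. Together with (5) and (10), these bounds imply
$$K^2\preceq O(1)\,(F\Gamma F^T+\gamma I).$$
By the factorization lemma, $K=F\Gamma^{1/2}X+X'$ with $\|X\|=O(1)$ and $\|X'\|=O(\sqrt\gamma)$.

Let $\Pi=FF^+$ and $\Theta_*=F^+K(F^+)^T$, so that $F\Theta_*F^T=\Pi K\Pi$. Then
$$\|K-F\Theta_*F^T\|\le2\|(I-\Pi)K\|=O(\sqrt\gamma),\qquad\|\Gamma^{-1/2}\Theta_*\|=O(1).\tag{11}$$
The second bound holds because $\Gamma^{-1/2}F^+K=X+\Gamma^{-1/2}F^+X'$. It gives $|F(x)\Theta_*|=O(1)$ for all $x$. Thus the kernel $R_*=K'-F\Theta_*F^T$ has norm $O(\sqrt\gamma)$, rows of $L^2$ norm $O(1)$, and values $O(\sqrt{d/q})$.

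We next show that $\Theta$ is close to $\Theta_*$. By (7), the block $H(x)=d^{-1/2}(R_*(x,y'_b))_b$ has $\|H\|^2=O(\gamma)$. By (9), there is a constant $B$ such that, with high probability, $|H(x'_a)|^2\le4B$ for all $a$. Condition on the points $y'_b$, and apply (7) to the rows $H(x'_a)\mathbf 1_{|H(x'_a)|^2\le4B}$. This yields
$$\|W'-F_1\Theta_*F_2^T\|=\big\|(R_*(x'_a,y'_b)/d)_{a,b}\big\|=O(\sqrt\gamma).$$
Now apply (7) to the rows of $F$, with $1$ in place of $\gamma$. This is allowed because $|F(x)|^2\le d/(c_0q)$, and it gives $F_1^TF_1,\,F_2^TF_2\succeq\frac15I$. Therefore $\|\Theta-\Theta_*\|=O(\sqrt\gamma)$, and (11) also holds for $\Theta$.

Consequently $\|R\|=O(\sqrt\gamma)$. The rows of $R$ and $R^{[m]}$ have norm $O(1)$, and $|R^{[m]}(x,y)|=O(\sqrt m)$ for $m\ge d$. Since $\tau\sqrt d\ge\sqrt{c_1q}$, these bounds and (5) give (S2) and (S3) when $c_1$ is large. ◇

## 5 Multilevel Resolvent Algorithm

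### 5.1 The Algorithm

Fix a $(\tau,d)$-split. For complex $z$ with $|z|\ge4\tau$, we wish to approximate
$$\Phi(z)=(I-R/z)^{-1}F,\qquad M(z)=F^T\Phi(z).$$
The block $\Phi$ solves $\Phi=F+R\Phi/z$. Given points $y_1,y_2,\dots$, we approximate multiplication by $R$ and by $F^T$ with the sampled operations
$$(\hat R_m\Psi)(x)=\frac1m\sum_{b\le m}R^{[m]}(x,y_b)\Psi(y_b),\qquad\langle F,\Psi\rangle_m=\frac1m\sum_{b\le m}F(y_b)^T\Psi(y_b).$$

Accuracy $\eta$ requires $m\approx d/\eta^2$. A plain fixed-point iteration would therefore read about $d^2/\eta^4$ entries. The algorithm in Figure 3 instead writes each iterate as a telescoping sum, and samples the smaller terms at fewer points. The constant $c_2$ comes from Lemma 2 below.

> **MultilevelResolvent Algorithm**
>
> **Input:** a $(\tau,d)$-split from CoarseSplit, and $\eta\in(0,1)$.
>
> **Output:** $\hat M(z)$ and a description of $\hat\Phi(z)$, both polynomials in $1/z$.
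>
> 1. Let $L$ be least with $8\cdot2^{-L/2}\le\eta$. Set $m_0=\lceil c_2^2q^2(L+1)^2d\rceil$ and $m_j=2^jm_0$.
> 2. Draw $L+1$ independent sequences of $m_L$ points. A superscript $l$ means that sequence $l$ is used.
> 3. Set $\Phi_{-1}=0$ and $\Phi_0=F$, and write $\Delta_h=\Phi_h-\Phi_{h-1}$. For $l=1,\dots,L$, define
> $$\Phi_l=F+\frac1z\sum_{h=0}^{l-1}\hat R^{\,l}_{m_{l-h}}\Delta_h.$$
> 4. Return $\hat\Phi=\Phi_L$ and the symmetric part $\hat M$ of $\sum_{h=0}^L\langle F,\Delta_h\rangle^{L+1}_{m_{L-h}}$.

*Figure 3: The MultilevelResolvent Algorithm.*

### 5.2 Analysis of the Implementation and Running Time

Each $\Phi_l$ is a polynomial of degree at most $l$ in $1/z$, and we compute with its coefficients. To describe $\Phi_l$, we store the values of $\Delta_h$ at the first $m_{l-h}$ points of sequence $l$, for each $h<l$.

Once these values are stored, evaluating $\Phi_l$ at a new point $x$ requires no recursion. It uses only $F(x)$ and the entries between $x$ and the first $m_l$ points of sequence $l$.

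The pair $(l,h)$ therefore costs $O(m_{l-h}m_h)=O(m_0^22^l)$ entries, and step 4 is counted in the same way. The total number of entries is
$$O(Lm_0^22^L)=O(q^4L^5d^2/\eta^2).\tag{12}$$
Their positions do not depend on any value read. The running time is at most $\tilde O(d)$ times this number.

### 5.3 Analysis of the Sampling Step

To sample a block accurately, we must control both its operator norm and the lengths of its rows. We therefore use the norm
$$\|\Psi\|_*=\max\Big\{\|\Psi\|,\ d^{-1/2}\Big(\int|\Psi|^qd\mu\Big)^{1/q}\Big\}.$$
By (S1), $\|F\|_*\le\sqrt2$. By (S2), $|(R\Psi)(x)|\le\tau\sqrt d\,\|\Psi\|$ for every $x$, and so
$$\|R\Psi\|_*\le\tau\|\Psi\|.\tag{13}$$
The next lemma bounds the sampling error in this same norm, which allows it to be iterated.

**Lemma 2** *There is an absolute constant $c_2\ge1$ such that, for any fixed block $\Psi$ and any $m\ge d$, with high probability*
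$$\|\hat R_m\Psi-R\Psi\|_*\le c_2q\tau\sqrt{d/m}\,\|\Psi\|_*,\qquad\|\langle F,\Psi\rangle_m-F^T\Psi\|\le c_2q\sqrt{d/m}\,\|\Psi\|_*.$$

*Proof:* Normalize so that $\|\Psi\|_*=1$. Obtain $\Psi'$ from $\Psi$ by zeroing the rows longer than $e\sqrt d$. These rows have measure at most $e^{-q}$, so with high probability none is sampled. Moreover $\|\Psi'\|\le1$, and
$$\|\Psi-\Psi'\|^2\le(e\sqrt d)^{2-q}d^{q/2}\le e^2d/m.$$
By (13) and (S1), it therefore suffices to prove both bounds for $\Psi'$.

By (S3) and Schur's test, $\|R-R^{[m]}\|\le\tau\sqrt{d/m}$. Also by (S3), every row of $(R-R^{[m]})\Psi'$ has length at most $\tau\sqrt{d/m}\cdot e\sqrt d$. Thus
$$\|(R-R^{[m]})\Psi'\|_*\le e\tau\sqrt{d/m},\qquad\|R^{[m]}\|\le2\tau.$$

It remains to bound the centered error $V=\hat R_m\Psi'-R^{[m]}\Psi'$. Apply (6) with $f=R^{[m]}(\cdot,y)$ and $g=\Psi'(y)^T$. The parameters are $\alpha=\tau\sqrt d$, $a_f=2\tau$, $\beta=e\sqrt d$ and $a_g=1$. This gives $\|V\|=O(q\tau\sqrt{d/m})$.

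For fixed $x$, the row $V(x)$ is a sum of $m$ independent centered vectors. Their total variance is $O(\tau^2d^2/m)$ by (S2). Each has length $O(\tau d/\sqrt m)$ by (S3). So (8) gives
$$(\mathbf E|V(x)|^q)^{1/q}=O(q\tau d/\sqrt m).$$
Integrate the $q$-th power over $x$ and use Markov's inequality. With probability at least $1-e^{-q}$, we obtain $(\int|V|^qd\mu)^{1/q}=O(q\tau d/\sqrt m)$. This proves the first bound.

The second bound is (6) with $f=F(y)^T$ and $g=\Psi'(y)^T$. ◇

**Theorem 3** *With probability $1-O(L^3m_Le^{-q})$, for all complex $z$ with $|z|\ge4\tau$,*
$$\|\hat\Phi(z)-\Phi(z)\|\le\eta,\qquad\|\hat M(z)-M(z)\|\le\eta.$$

*Proof:* Regard every block and matrix as a power series in $\zeta=4\tau/z$. Extend $\|\cdot\|_*$ and $\|\cdot\|$ to power series by summing the norms of the coefficients. These sums bound the values at every $|\zeta|\le1$. By (13), $\|\Phi\|_*\le\frac43\sqrt2\le2$ and $\|\Phi-F\|_*\le\frac12$.

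For $h<l$, the block $\Delta_h$ is independent of sequence $l$. We may therefore apply Lemma 2 to each coefficient of each $\Delta_h$, at each place where it is sampled. There are $O(L^3)$ applications, and we suppose that all of them succeed. By the choice of $m_0$,
$$c_2q\sqrt{d/m_j}\le 2^{-j/2}/(L+1).$$

We claim that $\|\Phi_l-\Phi\|_*\le2\cdot2^{-l/2}$ for $-1\le l\le L$. This holds for $l=-1$ and $l=0$. If it holds below $l$, then $\|\Delta_h\|_*\le5\cdot2^{-h/2}$ for $h<l$. Since $\sum_{h<l}\Delta_h=\Phi_{l-1}$,
$$\Phi_l-\Phi=\frac\zeta{4\tau}R(\Phi_{l-1}-\Phi)+\frac\zeta{4\tau}\sum_{h<l}\big(\hat R^{\,l}_{m_{l-h}}-R\big)\Delta_h.$$
Hence
$$\|\Phi_l-\Phi\|_*\le\frac{\sqrt2}2\,2^{-l/2}+\frac14\sum_{h<l}\frac{2^{-(l-h)/2}}{L+1}\cdot5\cdot2^{-h/2}\le2\cdot2^{-l/2}.$$
This proves the claim, and with it the bound on $\hat\Phi$.

In step 4, the sampling errors sum to at most $5\cdot2^{-L/2}$. In addition, $\|F^T(\Phi_L-\Phi)\|\le2\sqrt2\cdot2^{-L/2}$. The total is at most $\eta$. Since $M$ has symmetric coefficients, taking the symmetric part does not increase the error. ◇

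## 6 Constant Time SVD Algorithm

### 6.1 The Algorithm

We run the two subroutines at geometrically spaced scales. Large eigenvalues are few but need high relative accuracy. Small eigenvalues may be numerous but need little. The ratio $d/\eta$, which governs the cost (12), is of the same order at every scale. The algorithm is given in Figure 4, where $c_3$ is a sufficiently large absolute constant.

> **MultilevelSVD Algorithm**
>
> **Input:** a kernel $K$ of type $\kappa$, and $\epsilon,\delta\in(0,1)$.
>
> **Output:** numbers $\hat\lambda_t^\pm$ and descriptions of $D_k$ and $\hat P_k$.
>
> Set $\epsilon_0=\epsilon/c_3$, $J=\lceil1/\epsilon_0\rceil+1$ and $z_j=(j\epsilon_0)^{1/\kappa}$. Let $q$ be a sufficiently large multiple of $\log(2/\epsilon\delta)$.
>
> 1. For each scale $i=0,\dots,\lfloor\log_2J\rfloor$, run CoarseSplit with $\tau=z_{2^i}/4$, and then MultilevelResolvent with $\eta=2^{-i}/40$. At a point $z$, always use the scale $i$ for which $z_{2^i}\le|z|<z_{2^{i+1}}$.
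> 2. For $j=1,\dots,J$, set $\hat N_j^\pm=z_j\hat M(\pm z_j)^{-1}$ and $\hat\nu_j^\pm=n_+(\pm\Theta-\hat N_j^\pm)$.
> 3. Set $\hat\lambda_t^\pm=z_j$ for the least $j$ with $\hat\nu_j^\pm<t$. Set $\hat\sigma_t=z_j$ for the least $j$ with $\hat\nu_j^++\hat\nu_j^-<t$.
> 4. Given $k\ge0$, let $z_j=\hat\sigma_{k+1}$, and set
> $$G=\tfrac12(\hat N_j^++\hat N_j^-),\qquad Q=G^{-1/2}\big(\Theta-\tfrac12(\hat N_j^+-\hat N_j^-)\big)G^{-1/2}.$$
> Obtain $Q'$ from $Q$ by zeroing its eigenvalues in $[-1,1]$. Set $Y=G^{1/2}Q'G^{1/2}$ and $D_k=FYF^T$.
> 5. Given $k\ge1$, let $r^\kappa=\frac12(\hat\sigma_k^\kappa+\hat\sigma_{k+1}^\kappa)$ and $\hat T(z)=\Theta(zI-\hat M(z)\Theta)^{-1}$. Let $\hat P_k$ be the average of $-\hat\Phi(z)\hat T(z)\hat\Phi(z)^T$ over the circle $|z|=r$.

*Figure 4: The MultilevelSVD Algorithm. An output whose formula is undefined is set to zero.*

### 6.2 Analysis of the Implementation and Running Time

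At scale $i$ we have $d=O(q/(2^i\epsilon))$, so $d/\eta=O(q/\epsilon)$. There are $O(q)$ scales, and $L=O(q)$. By (12), the algorithm reads $O(q^{12}/\epsilon^2)=\tilde O(\epsilon^{-2})$ entries. The $a$-th point of one sample is paired with the $b$-th point of another only when $ab=\tilde O(\epsilon^{-2})$.

Step 1 takes $\tilde O(\epsilon^{-3})$ operations. Scale $i$ contains at most $2^i$ grid points, each costing $\tilde O(d^3)$ operations. So steps 2–4 also take $\tilde O(\epsilon^{-3})$ operations, for all $t$ and $k$ together.

Since $\hat\Phi$ is a polynomial in $1/z$, step 5 needs only $2L+1$ Fourier coefficients of the small matrix $\hat T$. It reads no further entries.

As in [5], the large outputs are descriptions. A value $D_k(x,y)$ can be computed from $\tilde O(\epsilon^{-1})$ entries in rows $x$ and $y$ of $K$. A value $\hat P_k(x,y)$ can be computed from $\tilde O(\epsilon^{-2})$ such entries.

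### 6.3 Statement of Theorem 4

**Theorem 4** *Let $K$ be a kernel of type $\kappa\in\{1,2\}$. MultilevelSVD reads $\tilde O(\epsilon^{-2})$ values of $K$, chosen non-adaptively. With probability at least $1-\delta$, all of the following hold.*

*(i) For every $t$ and both signs, $|(\hat\lambda_t^\pm)^\kappa-(\lambda_t^\pm)^\kappa|\le\epsilon$.*

*(ii) For every $k$, $\operatorname{rank}D_k\le k$ and $\|K-D_k\|^\kappa\le\sigma_{k+1}^\kappa+\epsilon$.*

*(iii) For every $k$ with $\sigma_k^\kappa-\sigma_{k+1}^\kappa\ge\epsilon$,*
$$\|\hat P_k-P_k\|\le\frac{\epsilon}{\sigma_k^\kappa-\sigma_{k+1}^\kappa}.$$

*For any rectangular matrix $A$, the algorithm run on the dilation with accuracy $\epsilon/2$ yields (1)–(3). It also yields the analogue of (3) for right singular vectors.*

*Proof:* See Section 6.4. ◇

For $a,b\ge0$, the inequality $|a^2-b^2|\le\epsilon$ implies $|a-b|\le\min\{\sqrt\epsilon,\epsilon/b\}$. So part (i) gives (4). With $\kappa=1$, it gives all eigenvalues of a positive semidefinite matrix to within $\epsilon\Lambda$, for either choice of $\Lambda$ in Section 3.2.

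### 6.4 Proof of Theorem 4

All sample sizes are polynomial in $q$ and $1/\epsilon$. By the choice of $q$, the conclusions of Theorems 2 and 3 hold at every scale with probability at least $1-\delta$. We assume this from now on. The rest of the proof is deterministic.

#### 6.4.1 General lemmas

Fix a scale. For real $z>\tau$, define the positive definite matrices
$$N^\pm(z)=\big(F^T(zI\mp R)^{-1}F\big)^{-1}.$$
For $z\ge4\tau$, these equal $zM(\pm z)^{-1}$. The first lemma reduces eigenvalue counting to a small matrix.

**Lemma 3** *For every symmetric matrix $X$ and every $z>\tau$,*
$$n_+\big(\pm(R+FXF^T)-zI\big)=n_+\big(\pm X-N^\pm(z)\big).$$

*Proof:* Consider the upper sign. Let $V=(zI-R)^{-1/2}F$ and $N=N^+(z)$. The operator on the left is congruent to $VXV^T-I$. Since $V^TV=N^{-1}$, we can write $V=UN^{-1/2}$ with $U$ an isometry. Hence
$$n_+(VXV^T-I)=n_+(N^{-1/2}XN^{-1/2}-I)=n_+(X-N).$$
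For the lower sign, negate $R$ and $X$. ◇

The second lemma shows that the error in $\hat M$ amounts to a small change in $z$. It does not involve $\Theta$, which is why large eigenvalues do not disturb the estimates of small ones.

**Lemma 4** *Let $z_j'=(1-5\eta)z_j$ and $z_j''=(1+5\eta)z_j$, with $\eta$ taken from the scale of $z_j$. Then $z_{j-1}\le z_j'$, $z_j''\le z_{j+1}$, and*
$$N^\pm(z_j')\preceq\hat N_j^\pm\preceq N^\pm(z_j'').$$

*Proof:* Since $j<2^{i+1}$, we have $5\eta\le1/(4j)$. This gives the first two inequalities, and also $z_j'>\tau$.

By (S1) and (S2), $M(\pm z_j)\succeq\frac25I$. So by Theorem 3, $\hat M(\pm z_j)$ lies between $(1-\frac52\eta)M(\pm z_j)$ and $(1+\frac52\eta)M(\pm z_j)$. Inverting and using $\eta\le1/40$, we obtain
$$(1-4\eta)N^\pm(z_j)\preceq\hat N_j^\pm\preceq(1+4\eta)N^\pm(z_j).$$
For $|u|\le\tau$ we have $z_j/(z_j-u)\ge4/5$, and hence
$$z_j''-u\ge(1+4\eta)(z_j-u),\qquad z_j'-u\le(1-4\eta)(z_j-u).$$
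Apply these inequalities on the spectrum of $\pm R$. They give $N^\pm(z_j'')\succeq(1+4\eta)N^\pm(z_j)$ and $N^\pm(z_j')\preceq(1-4\eta)N^\pm(z_j)$. ◇

#### 6.4.2 Eigenvalues

Let $\nu^\pm(z)$ be the number of eigenvalues of $\pm K$ greater than $z$. Lemma 3 with $X=\Theta$, together with Lemma 4, gives
$$\nu^\pm(z_{j+1})\le\hat\nu_j^\pm\le\nu^\pm(z_{j-1}).\tag{14}$$
Since $z_{J-1}\ge1\ge\|K\|$, we have $\hat\nu_J^\pm=0$. So step 3 is well defined.

Suppose $\hat\lambda_t^\pm=z_j$. Then (14) gives $\lambda_t^\pm\le z_{j+1}$. If $j\ge2$, the minimality of $j$ and (14) also give $\lambda_t^\pm>z_{j-2}$. In every case,
$$(j-2)\epsilon_0\le(\lambda_t^\pm)^\kappa\le(j+1)\epsilon_0.$$
This proves (i). The same argument, applied to the sum of the two counts, gives
$$|\hat\sigma_t^\kappa-\sigma_t^\kappa|\le2\epsilon_0.\tag{15}$$

#### 6.4.3 Low-rank approximations

In step 4,
$$\pm Q-I=G^{-1/2}(\pm\Theta-\hat N_j^\pm)G^{-1/2}.$$
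Hence $\operatorname{rank}Q'=\hat\nu_j^++\hat\nu_j^-\le k$.

Since $\|Q-Q'\|\le1$, the same identity with $\Theta-Y$ in place of $\Theta$ gives
$$\pm(\Theta-Y)\preceq\hat N_j^\pm\preceq N^\pm(z_j'').$$
Now $K-D_k=R+F(\Theta-Y)F^T$. By Lemma 3, $\|K-D_k\|\le z_j''\le z_{j+1}$. With (15), this yields $\|K-D_k\|^\kappa\le\sigma_{k+1}^\kappa+3\epsilon_0$, which proves (ii).

#### 6.4.4 Spectral projections

Let $g=\sigma_k^\kappa-\sigma_{k+1}^\kappa\ge\epsilon$, and let $\rho=g/(8\sigma_k^\kappa)$. By (15),
$$\sigma_{k+1}^\kappa+g/4\le r^\kappa\le\sigma_k^\kappa-g/4.$$
Two facts follow. First, $r^\kappa\ge\sigma_k^\kappa/4$, so the scale used in step 5 has $\eta=O(\epsilon_0/\sigma_k^\kappa)$. Second, the point $z=re^{i\varphi}$ is at distance at least $r\,w(\varphi)$ from the spectrum of $K$, where
$$w(\varphi)=\max\{\rho,|\sin\varphi|\}.$$

On this circle, both $zI-K$ and $zI-R$ are invertible. The Woodbury identity shows that $T=\Theta(zI-M\Theta)^{-1}$ exists and satisfies
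$$\Phi T\Phi^T=z\big[(zI-K)^{-1}-(zI-R)^{-1}\big].\tag{16}$$
The circle encloses the whole spectrum of $R$. It encloses all of the spectrum of $K$ except the $k$ eigenvalues of largest modulus. By Cauchy's formula, the average of (16) over the circle is $(I-P_k)-I=-P_k$.

The block $\Phi$ has the left inverse $F^+(I-R/z)$, whose norm is $O(1)$. So (16) gives $\|T\|=O(1/w(\varphi))$. In particular,
$$\eta\|T\|=O(\eta/\rho)=O(\epsilon_0/g)\le\tfrac12$$
when $c_3$ is large. Thus $\hat T=T(I-(\hat M-M)T)^{-1}$ exists, and $\|\hat T-T\|\le2\eta\|T\|^2$.

Finally, $\|\Phi\|\le2$ and $\|\hat\Phi-\Phi\|\le\eta$. Therefore
$$\|\hat P_k-P_k\|=O(\eta)\int_0^{2\pi}\frac{d\varphi}{w(\varphi)^2}=O(\eta/\rho)=O(\epsilon_0/g).$$
This proves (iii).

#### 6.4.5 Rectangular matrices

For the dilation, $\Lambda^2=2\|A\|_F^2$ and $\Lambda\lambda_t^+=\sigma_t(A)$. The diagonal blocks of $P_{2k}$ are the projections onto the leading $k$ left and right singular vectors of $A$. So (1) and (3) follow from (i) and (iii).

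For (2), we show that $D_{2k}$ is itself a dilation. Let $\chi$ be multiplication by $+1$ on row indices and by $-1$ on column indices. Then $K$ and all its truncations anticommute with $\chi$.

Each column of $C$ is supported on one of the two index sets, so $W^TW$ is block diagonal. Choose its eigenvectors within these blocks. Then $\chi F=FS$ for a diagonal sign matrix $S$, and step 3 of CoarseSplit gives $S\Theta S=-\Theta$.

Every $\hat R_m$ therefore anticommutes with $\chi$. Induction gives $\Phi_l(-z)=\chi\Phi_l(z)S$, and hence $\hat M(-z)=S\hat M(z)S$. Thus $G$ commutes with $S$ and $Q$ anticommutes with $S$. Since $Q'$ is an odd function of $Q$, both $Q'$ and $Y$ anticommute with $S$ as well.

It follows that $D_{2k}$ anticommutes with $\chi$. It is therefore the dilation of a matrix of rank at most $k$. Since $\Lambda\sigma_{2k+1}(K)=\sigma_{k+1}(A)$, part (ii) gives (2). This completes the proof of Theorem 4.

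## 7 Lower Bounds

Part (a) of the next theorem is the usual coin-flipping bound. It shows that Theorem 4(i) is optimal up to logarithms for both types of kernel. Part (b) shows that, for non-adaptive algorithms, the cost is the same at every magnitude of eigenvalue. All the matrices below have $\Lambda=n$ and uniform sampling probabilities, so the probabilities reveal nothing.

**Theorem 5** *There are constants $c>0$ and $d_0$ such that the following hold for $\epsilon\le c$, for suitable large $n$, and for algorithms that succeed with probability $2/3$.*

*(a) Estimating $\lambda_1^+(A)^2$ to within $\epsilon n^2$ for symmetric $\pm1$ matrices requires $c\epsilon^{-2}$ entries. So does estimating $\lambda_1^+(A)$ to within $\epsilon n$ for positive semidefinite matrices with unit diagonal. The entries may be chosen adaptively.*

*(b) Let $d$ be a power of two with $d_0\le d\le c/\epsilon$. A non-adaptive algorithm for the first problem requires $c\epsilon^{-2}$ entries even under the promise*
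$$n^2/(5d)\le\lambda_1^+(A)^2\le\|A\|^2\le n^2/(3d).$$

*Proof:* We use a standard fact: a symmetric matrix of order $n$ with independent, centered, uniformly bounded entries has norm $O(\sqrt n)$ with probability tending to one [18, Section 4.4].

*(a)* Give $A$ independent signs on and above the diagonal, with common mean $\frac12$ or $\frac12+3\epsilon$. Then $\lambda_1^+/n$ tends to that mean, so the algorithm distinguishes the two cases. Each new entry contributes $O(\epsilon^2)$ to the relative entropy between the transcripts. Hence $\Omega(\epsilon^{-2})$ entries are needed.

For the second problem, give the indices independent binary labels with mean $\frac23$ or $\frac23+3\epsilon$. Let $A_{ij}=1$ if the labels agree, and $A_{ij}=0$ otherwise. Again $\lambda_1^+/n$ tends to the mean. Each entry can be answered by revealing two labels, so the same bound follows.

*(b)* Let $H$ be the Sylvester–Hadamard matrix of order $d$. It is symmetric, with $H^2=dI$ and $\operatorname{Tr}H=0$. Put $\eta=\epsilon d$ and $B=\frac12H+\eta\Xi$, where $\Xi$ is symmetric with zero diagonal and signs elsewhere. Divide the indices of $A$ into $d$ equal groups. Between groups $a$ and $b$, use independent signs with mean $B_{ab}$. As $n\to\infty$, the extreme eigenvalues of $A/n$ tend to those of $B/d$.

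We compare two distributions for $\Xi$. Under the first, the signs are uniform. Then $\|\Xi\|\le C_1\sqrt d$ with probability at least $0.99$, for an absolute constant $C_1$.

Under the second, draw $s\in\{\pm1\}^d$ uniformly. Give the entries of $\Xi$ means $\rho s_as_b$, where $\rho=5(C_1+3)/\sqrt d$. Let $s_+$ be the projection of $s$ onto the positive eigenspace of $H$, and let $v=s_+/|s_+|$. The variable $|s_+|^2$ has mean $d/2$ and variance at most $d/2$. Given $s$, the variable $v^T\Xi v$ has mean $\rho(|s_+|^2-1)$ and variance at most $2$. So, for large $d_0$, with probability at least $0.99$,
$$v^TBv\ge\big(\tfrac12+(C_1+3)\eta\big)\sqrt d.$$

The values of $\lambda_1^+(B/d)^2$ under the two distributions are therefore separated by at least $3\eta/d=3\epsilon$. Under both, $\|\Xi\|=O(\sqrt d)$ with probability at least $0.99$, so the promise holds when $c$ is small. A successful algorithm thus distinguishes the distributions with advantage at least $1/4$.

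Now fix $N$ positions. Suppose that $n_{ab}$ of them lie between groups $a<b$. Let $P_{ab}^\pm$ be the law of those entries given $\Xi_{ab}=\pm1$, and put
$$g_{ab}=\frac{P_{ab}^+-P_{ab}^-}{P_{ab}^++P_{ab}^-}.$$
Under the first distribution, the $g_{ab}$ are independent and centered. Their variances satisfy
$$w_{ab}\le\min\Big\{1,\ \sum\Big(\sqrt{P_{ab}^+}-\sqrt{P_{ab}^-}\Big)^2\Big\}\le\min\{1,\,O(\eta^2n_{ab})\}.$$

The likelihood ratio of the second distribution to the first is $\mathbf E_s\prod_{a<b}(1+\rho s_as_bg_{ab})$. Its second moment equals
$$\mathbf E_s\prod_{a<b}(1+\rho^2w_{ab}s_as_b)\le\mathbf Ee^X,\qquad X=\rho^2\sum_{a<b}w_{ab}s_as_b.$$
Here $\mathbf EX=0$ and $\mathbf EX^2=\rho^4\sum w_{ab}^2=O(\epsilon^2N)$.

Bonami's inequality for quadratic forms in independent signs states that $\|X\|_{L^j}\le(j-1)\|X\|_{L^2}$ for $j\ge2$. Expanding the exponential gives $\mathbf Ee^X=1+O(\epsilon^2N)$ when $\epsilon^2N$ is small. The total variation distance is then $O(\epsilon\sqrt N)$, so $N=\Omega(\epsilon^{-2})$. ◇

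## 8 Discussion and Conclusion

We have shown that $\tilde O(1/\epsilon^2)$ entries give the guarantees (1)–(3) that LinearTimeSVD obtains from $1/\epsilon^2$ complete columns. This determines, up to logarithmic factors, the query complexity of estimating the squared singular values of a general matrix and the eigenvalues of a positive semidefinite one. For both problems, the familiar rate $N^{-1/4}$ comes from reading a square submatrix and is not intrinsic.

The results have some limits. Our lower bounds concern eigenvalues, and we do not claim that (2) or (3) alone requires as many entries. The lower bound at each fixed magnitude is proved only for non-adaptive algorithms. We have treated low-rank approximation in the spectral norm only. Finally, the analysis loses a twelfth power of the logarithm, which we have not tried to reduce. It would be interesting to know whether any logarithmic loss is necessary.
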